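# Tight Welfare Guarantees for Sink Equilibria of Smooth Games with Misaligned Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who evaluate a common objective inaccurately may never settle at a Nash equilibrium, and their long-run behavior is then described by a sink equilibrium. Konda, Chandan and Marden bounded the expected welfare of sink equilibria when the objective is $(\lambda,\mu)$-smooth and the utilities of the $n$ agents are $\beta$-misaligned with it. For $\lambda\le n-1$, we determine the exact worst case under both of their notions of misalignment, with ties among best responses allowed. This improves their arithmetic bound and corrects their geometric bound. When errors scale with each agent's stake in the objective, we replace $n$ by the total stake, which is constant in both of their applications. We then study the whole distribution of welfare. For $n\ge3$ and $\lambda\le n-2$, the worst-case expectation of any bounded function of welfare, over games with approximately optimal best responses, equals the value of a one-dimensional control problem. For $n\ge 3$ and $\lambda\le1\le\mu$, we find the worst-case lower tail within a factor $4e(\mu+1)$. It is a power law with an explicit exponent.

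## I. Introduction

Sensor fleets, wireless networks and other distributed systems are run by agents that decide locally. Game theory gives a standard way to assess such systems. Each agent is assigned a utility, and the welfare at the resulting equilibria is compared with the optimum.

If all agents evaluate the system objective correctly, a best response never lowers it. If each works from its own estimates, best responses can cycle. The process then ends up in a *sink equilibrium* [2], whose expected welfare is measured by the *price of sinking*. Konda, Chandan and Marden [1] bounded this price in terms of the smoothness of the objective and the misalignment of the utilities. Their bounds deteriorate with the number of agents $n$, and they left tighter guarantees to future work.

**What is the true price of misalignment, and must it grow with $n$?** Theorem 1 answers both questions. For a $(\lambda,\mu)$-smooth objective with $\lambda\le n-1$, the worst-case price of sinking under arithmetic misalignment $\beta$ is exactly
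$$\frac{(1-\beta)\lambda}{(1-\beta)\mu+2\beta n},$$
whereas [1] guarantees $\max\{(\lambda-4\beta n)/\mu,\,0\}$. So $n$ cannot be removed under the hypotheses of [1]. It can be removed when errors are proportional to each agent's stake in the welfare and the stakes sum to a bounded multiple of the welfare.

**How often does a non-convergent process perform badly?** A bound on the mean says little about this. For $\lambda\le n-2$, Theorem 2 reduces worst-case questions about the welfare distribution under approximate best responses to a scalar problem. Theorem 3 treats the lower tail for $\lambda\le1\le\mu$. With two agents, welfare in a sink has a positive floor. With three or more there is no such floor, however small the positive misalignment, and the worst-case tail is a power law.

Several earlier ideas are used here. Smoothness is due to Roughgarden [3], and we use the variant of [1], [4]. The formula in Theorem 1 has the form of the smoothness bound for approximate equilibria in [3]. Bounding a sink through the expected change in one step goes back to [2] and also appears in [5], [1]. In particular, the argument of [1] already gives our geometric lower bound when best responses are unique. Stakes are modeled on the marginal contributions in Vetta's valid utility games [6]. Dynamics in near-potential games were studied in [7], and Nash equilibria under misestimated resource values in [8]. The closest work to Theorem 3 is by Singh and Brown [9], who prove welfare floors for noisy best responses in two-player submodular games. We know of no earlier tightness result or tail bound for the model of [1].

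Section II sets up the model and two applications. Section III determines the price of sinking, Section IV treats the welfare distribution, and Section V concludes. The Appendix contains the proofs for the applications.

## II. Preliminaries

A game $G$ has agents $\mathcal I=\{1,\dots,n\}$ with $n\ge2$, finite action sets $\mathcal A_i$, utilities $U_i:\mathcal A\to\mathbb R$ and a welfare function $W:\mathcal A\to\mathbb R_{\ge0}$, where $\mathcal A=\prod_i\mathcal A_i$. We fix a maximizer $a^{\rm opt}$ of $W$ and normalize so that $W(a^{\rm opt})=1$.

Let $\mathrm{Br}_i(a)=\arg\max_b U_i(b,a_{-i})$. Let $P_i$ be the Markov kernel that replaces $a_i$ by a uniform element of $\mathrm{Br}_i(a)$. The *best response process* has kernel $P=\frac1n\sum_iP_i$.

**Definition 1.** A *sink equilibrium* is a stationary distribution $\sigma$ of $P$ whose support is a closed communicating class. The *price of sinking* is $\mathrm{PoSE}(G)=\min_\sigma\mathbb E_{\sigma}[W]$, where $\sigma$ ranges over the sink equilibria.

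The following two settings come from [1].

**Example 1 (Coverage).** Each agent selects a subset $a_i$ of a finite set $\mathcal R$ of regions with values $v_r>0$, and $W(a)=\sum_{r\in\cup_ja_j}v_r$. The utility of agent $i$ is the same sum with $v_r$ replaced by an estimate $(1+\xi_{ir})v_r$.

**Proposition 1.** *With $\eta=\max_{i,r}|\xi_{ir}|$, we have $\mathrm{PoSE}(G)\ge(1-\eta)/2$. If each $\xi_{ir}$ has law $\mathcal N(c,d^2)$, then*
$$\mathbb E[\mathrm{PoSE}(G)]\ge\tfrac12\Big(1-|c|-d\sqrt{2\ln(2n|\mathcal R|)}\Big).$$

The loss in [1, Prop. 1] is linear in $n|\mathcal R|$. The value $(1-\eta)/2$ equals the worst-case price of anarchy given by [8, Prop. 1] for marginal contribution utilities.

**Example 2 (Channel selection).** Each agent selects one of $k\ge2$ channels, and $W(a)=\sum_i\sum_{j:a_j\ne a_i}w_{ij}$ with $w_{ij}\ge0$. Each agent's utility is the same sum computed from its own estimates of the weights, which lie in $[\alpha w_{ij},w_{ij}/\alpha]$ for some $\alpha\in(0,1]$.

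**Proposition 2.** *For every $n$, we have $\mathrm{PoSE}(G)\ge\alpha^2(1-1/k)$.*

The bound in [1, Prop. 2] covers two channels and is of order $1/n$ for fixed $\alpha<1$.

## III. Main Results

Throughout, $0<\lambda\le\mu$. We call a game *$(\lambda,\mu)$-smooth* if its welfare satisfies
$$\sum_i\big(W(a_i^{\rm opt},a_{-i})-W(a)\big)\ge\lambda-\mu W(a)\quad\text{for all }a.\tag{1}$$
These are the parameters $\lambda_c,\mu_c$ of [1]. Writing $g_i(a)=\max_bW(b,a_{-i})-W(a)\ge0$, we obtain from (1) that
$$\sum_ig_i(a)\ge\lambda-\mu W(a).\tag{2}$$
In constructions we will often verify (1) using
$$\lambda-\mu x\le\lambda(1-x)\quad\text{for }x\in[0,1].\tag{3}$$

For $0<\beta<1$, a game is *$\beta$-misaligned* if $c_-W\le U_i\le c_+W$ for all $i$. The constants are as follows.

| Misalignment | $c_-$ | $c_+$ | $\gamma=c_-/c_+$ |
|---|---|---|---|
| arithmetic | $1-\beta$ | $1+\beta$ | $(1-\beta)/(1+\beta)$ |
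| geometric | $1-\beta$ | $1/(1-\beta)$ | $(1-\beta)^2$ |

For smooth games with unique best responses, Theorem 1 of [1] states the lower bound $\max\{(\lambda-4\beta n)/\mu,0\}$ in the arithmetic case. In the geometric case it states $\lambda/(\gamma\mu+(1-\gamma)n)$. The proof of the latter yields the numerator $\gamma\lambda$, and the factor $\gamma$ cannot be dropped.

**Proposition 3.** *The geometric bound with numerator $\lambda$ fails for $n=2$, $\lambda=\mu=1$ and $\beta=1/2$.*

*Proof.* Let $\mathcal A_i=\{0,1\}$ and $W(a)=(1+2a_1+2a_2)/5$, so that (1) holds with equality. Let $U_i=2W$ if $a_i=0$ and $U_i=W/2$ otherwise. Action $0$ is strictly dominant, so the price of sinking is $1/5$. The stated bound is $4/7$. ∎

We work with a more general condition than misalignment. It constrains only the best responses, and it records how much welfare is exposed to each agent's errors.

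**Definition 2.** Let $0<\gamma\le1$. A game is *$(\gamma,\kappa)$-aligned* if there are functions $h_i(a_{-i})$ such that the *stakes* $s_i(a)=W(a)-h_i(a_{-i})$ satisfy, for all $a$ and $i$,
$$0\le s_i(a)\le W(a),\qquad\sum_js_j(a)\le\kappa W(a),$$
$$s_i(b,a_{-i})\ge\gamma\max_{b'}s_i(b',a_{-i})\quad\text{for all }b\in\mathrm{Br}_i(a).$$
It is *$\gamma$-aligned* if this holds with $h_i=0$ and $\kappa=n$.

A $\beta$-misaligned game is $\gamma$-aligned for the $\gamma$ in the table. Indeed, for $b\in\mathrm{Br}_i(a)$ and any $b'$,
$$c_+W(b,a_{-i})\ge U_i(b,a_{-i})\ge U_i(b',a_{-i})\ge c_-W(b',a_{-i}).$$

**Theorem 1.** *Let*
$$\rho(\gamma,\kappa)=\frac{\gamma\lambda}{\gamma\mu+(1-\gamma)\kappa}.$$

*(a) Every $(\gamma,\kappa)$-aligned game that satisfies (1), or just (2), has $\mathrm{PoSE}(G)\ge\rho(\gamma,\kappa)$.*

*(b) If $\lambda\le n-1$ and $2\le\kappa\le n$, then some $(\lambda,\mu)$-smooth, $(\gamma,\kappa)$-aligned game with $n$ agents attains equality.*

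*(c) If $\lambda\le n-1$, then the infimum of $\mathrm{PoSE}$ over $(\lambda,\mu)$-smooth, $\beta$-misaligned games with $n$ agents is*
$$\frac{(1-\beta)\lambda}{(1-\beta)\mu+2\beta n}\ \ \text{(arithmetic)},\qquad\frac{(1-\beta)^2\lambda}{(1-\beta)^2\mu+(1-(1-\beta)^2)n}\ \ \text{(geometric)}.$$
*Requiring unique best responses does not change these infima.*

*Proof of (a).* For $b\in\mathrm{Br}_i(a)$, alignment gives $s_i(b,a_{-i})\ge\gamma(s_i(a)+g_i(a))$. Adding $h_i(a_{-i})$ to both sides yields
$$W(b,a_{-i})\ge W(a)-(1-\gamma)s_i(a)+\gamma g_i(a).\tag{4}$$
Average over $b$, sum over $i$, and apply (2) and the bound on the total stake:
$$n\big((PW)(a)-W(a)\big)\ge\gamma\lambda-\big(\gamma\mu+(1-\gamma)\kappa\big)W(a).$$
The left side has mean zero under any stationary distribution, which proves (a). ∎

*Proof of (b).* Write $\rho=\rho(\gamma,\kappa)\le\lambda/\mu$ and $w=\rho+(\lambda-\mu\rho)/n$. By (3), $\rho\le w\le1$. Let $\mathcal A_i=\{0,1\}$, let $|a|$ count the ones in $a$, and set
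$$W(a)=\begin{cases}\rho,&|a|=0,\\ w,&|a|=1,\\ 1,&|a|\ge2.\end{cases}$$
Take $a^{\rm opt}=(1,\dots,1)$. Then (1) is an equality at $|a|=0$. Elsewhere it follows from (3) and $\lambda\le n-1$.

Choose utilities under which the unique best response is $0$ if $a_{-i}=0$ and is $1$ otherwise. Put $h_i(0)=\rho(1-\kappa/n)$, and $h_i(a_{-i})=W(0,a_{-i})$ for $a_{-i}\ne0$. All stakes lie in $[0,W(a)]$. They sum to $\kappa\rho$ at $a=0$, and at most two of them are nonzero at any other $a$. Hence the total stake is at most $\kappa W(a)$.

Against $a_{-i}=0$, actions $0$ and $1$ have stakes $\kappa\rho/n$ and $\kappa\rho/(\gamma n)$, because $\lambda-\mu\rho=\kappa\rho(1-\gamma)/\gamma$. Against any other $a_{-i}$, action $1$ maximizes $W$. So the game is $(\gamma,\kappa)$-aligned. The joint action $0$ is absorbing and has welfare $\rho$. ∎

*Proof of (c).* The two expressions equal $\rho(\gamma,n)$ for the values of $\gamma$ in the table, so they are lower bounds by (a). For tightness we use a lemma.

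**Lemma 1.** *Let $\gamma'>c_-/c_+$. Suppose that a $\gamma'$-aligned game has unique best responses, each giving positive welfare. Then some $\beta$-misaligned game has the same welfare function and the same best responses.*

*Proof.* Set $U_i(a)=c_+W(a)$ if $a_i$ is the given best response, and $U_i(a)=c_-W(a)$ otherwise. Let $M=\max_bW(b,a_{-i})>0$. The given response earns at least $c_+\gamma'M>c_-M$, and every other action earns at most $c_-M$. ∎

Apply Lemma 1 to the game of part (b) with parameters $(\gamma',n)$, and let $\gamma'\downarrow\gamma$. ∎

The arithmetic value in (c) is strictly larger than the bound of [1] for every $\beta\in(0,1)$. This is clear when $4\beta n\ge\lambda$, where that bound is zero. Otherwise $\beta<1/4$, so $\delta=2\beta n/(1-\beta)$ is less than $4\beta n$, and our value is $\lambda/(\mu+\delta)\ge(\lambda-\delta)/\mu$.

Part (a) does not involve $n$. Examples 1 and 2 have $\kappa=1$ and $\kappa=2$, respectively, for any number of agents.

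## IV. The Distribution of Welfare in a Sink

The worst case in Theorem 1 is an absorbing state, so cycling does not lower the worst-case mean. To see what it does cost, we look at the whole distribution of $W$. In this section $0<\gamma<1$.

Put $z(x)=\min\{1,x/\gamma\}$, and for $x\in[0,1]$ let
$$Y(x)=\Big\{y\in[\gamma x,1]^{n-1}:\ z(x)+\sum_{k=1}^{n-1}z(y_k)-nx\ge\lambda-\mu x\Big\}.$$

**Definition 3.** Let $K_1,K_2,\dots$ be independent and uniform on $\{1,\dots,n-1\}$. A *scalar process* starts at $X_1=1$. At time $t$, a vector $y\in Y(X_t)$ is chosen as a function of $K_1,\dots,K_{t-1}$, and $X_{t+1}=y_{K_t}$. For a bounded function $\phi:[0,1]\to\mathbb R$, let $V_T(\phi)$ be the infimum of $\frac1T\sum_{t=1}^T\mathbb E[\phi(X_t)]$ over all scalar processes.

**Theorem 2.** *Let $n\ge3$ and $\lambda\le n-2$. For every bounded $\phi$,*
$$\inf_{G,\sigma}\mathbb E_\sigma[\phi(W)]=\lim_{T\to\infty}V_T(\phi),$$
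*where $G$ ranges over the $(\lambda,\mu)$-smooth, $\gamma$-aligned games with $n$ agents and $\sigma$ over their sink equilibria.*

*Proof.* We need one lemma for each direction. The first concerns the *non-repeating chain* on pairs $(j,a)$, where $j$ is the last agent to have revised. From $(j,a)$, draw a uniform best response $b_i$ for each $i\ne j$. Then pick $i\ne j$ uniformly and move to $(i,(b_i,a_{-i}))$.

**Lemma 2.** *Let $n\ge2$, and let $\sigma$ be a sink equilibrium of a $(\lambda,\mu)$-smooth, $\gamma$-aligned game. Draw $j$ uniformly and then $a\sim\sigma P_j$. This law is stationary for the non-repeating chain, and $a$ has law $\sigma$. Almost surely, $y=(W(b_i,a_{-i}))_{i\ne j}$ belongs to $Y(W(a))$.*

*Proof.* Stationarity of $\sigma$ says that $n\sigma=\sum_j\sigma P_j$, which gives the law of $a$. Since $\mathrm{Br}_i(a)$ does not depend on $a_i$, we have $P_i^2=P_i$. Multiplying the stationarity identity by $P_i$ therefore gives
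$$(n-1)\,\sigma P_i=\sum_{j\ne i}\sigma P_jP_i.$$
This is stationarity for the non-repeating chain.

Let $x=W(a)$. Almost surely $a_j\in\mathrm{Br}_j(a)$, so alignment gives $W(a_j^{\rm opt},a_{-j})\le z(x)$. For $i\ne j$, it gives $y_i\ge\gamma x$ and $W(a_i^{\rm opt},a_{-i})\le z(y_i)$. Substituting these into (1) shows that $y\in Y(x)$. ∎

**Lemma 3.** *Let $n\ge3$ and $\lambda\le n-2$. For every scalar process and every $T\ge2$, there is a $(\lambda,\mu)$-smooth, $\gamma$-aligned game with a sink equilibrium $\sigma$ such that, for all $\phi$,*
$$\mathbb E_\sigma[\phi(W)]=\frac{\sum_{t=1}^T\mathbb E[\phi(X_t)]+R\,\phi(1)}{T+R}.\tag{5}$$
*Here $0\le R\le C_n$, where $C_n$ depends only on $n$. Best responses in this game are unique and give positive welfare.*

*Proof.* The agents will record the order of past revisions in their actions, and erase the record after $T$ moves.

*Actions.* A *word* is a string over $\mathcal I$ of length at most $T$ in which consecutive letters differ. The actions of agent $i$ are the empty word $\varnothing$, the words ending in $i$, and a symbol $\star$. For a word $\omega$, let $a(\omega)$ be the joint action in which each agent $i$ plays the longest prefix of $\omega$ ending in $i$, or $\varnothing$ if there is none.

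Say that $i$ *faces* $\omega$ at $a$ if $\omega$ does not end in $i$ and $a_{-i}=a(\omega)_{-i}$. In that case $\omega$ is the longest entry of $a_{-i}$, so it is unique. Moreover, a word $\omega'$ with $a(\omega')_{-i}=a_{-i}$ must be $\omega$ or $\omega i$.

*Welfare.* A word $\omega$ of length $t\ge1$ determines $K_1,\dots,K_{t-1}$: take $K_p$ to be the rank of letter $p+1$ among the agents other than letter $p$. Let $x(\omega)>0$ be the resulting value of $X_t$, and let $x(\varnothing)=1$. Define
$$W(a)=\begin{cases}x(\omega),&a=a(\omega),\\ z(x(\omega i)),&a_i=\star\text{ and }i\text{ faces }\omega\text{ with }|\omega|<T,\\ 1,&a\text{ is any other joint action containing a star},\\ 0,&\text{otherwise}.\end{cases}$$
Take $a^{\rm opt}=(\star,\dots,\star)$.

*Smoothness.* There are three cases.

1. Suppose $a=a(\omega)$ with $1\le|\omega|<T$, and let $j$ be the last letter of $\omega$. A deviation to $\star$ gives welfare $z(x(\omega))$ for agent $j$ and $z(x(\omega i))$ for each $i\ne j$. So (1) is the inequality that defines $Y(x(\omega))$.

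2. Suppose $a=a(\omega)$ with $|\omega|\in\{0,T\}$, or $a$ contains a star. Then $n-1$ of the deviations to $\star$ give welfare $1$, and the remaining one gives at least $W(a)$. So (1) follows from (3).

3. Otherwise $W(a)=0$. We claim that at most two agents face a word. Suppose three do, and let $\omega=a_j$ be a longest entry of $a$. For each $k\ne j$, some agent $i\notin\{j,k\}$ faces a word. That word is an entry of $a$ and has $a_j$ as a prefix, so it equals $\omega$. Hence $a_k=a(\omega)_k$. It follows that $a=a(\omega)$, a contradiction. Thus at least $n-2\ge\lambda$ deviations to $\star$ give welfare $1$, and (1) holds.

*Best responses.* Let $U_i$ be the indicator that $i$ plays the following action:

- $\omega i$, if $i$ faces a word $\omega$ with $|\omega|<T$;
- $\varnothing$, if $a_{-i}$ contains a star and no nonempty word;
- $\star$, in all other cases.

In the first case, the welfare values available to $i$ lie in $\{0,x(\omega),x(\omega i),z(x(\omega i))\}$, and $x(\omega i)$ is at least $\gamma$ times each of them. In the other two cases the prescribed action gives welfare $1$. So the game is $\gamma$-aligned.

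*Dynamics.* Let $\sigma$ be a sink equilibrium reachable from $a(1)$, and consider its stationary non-repeating chain. At $a(\omega)$, only the agent named by the last letter of $\omega$ is playing a best response, so that agent revised last. Starting from a one-letter word, the chain therefore visits words of lengths $1,\dots,T$. Their welfare values are distributed as $X_1,\dots,X_T$.

The next agent then plays $\star$, and a reset with two stages begins.

- While a nonempty word remains, a revising agent without a star switches to $\star$, or to $\varnothing$ if it holds the only nonempty word. An agent with a star keeps it. This includes a lone starred agent, who still faces the word of length $T$. The stage is therefore over once every agent has revised.
- All entries are now $\star$ or $\varnothing$, and at least one is $\star$. A revising agent plays $\varnothing$ unless it holds the only star. In that case it faces $\varnothing$ and plays its one-letter word, which starts a new cycle. This stage too is over once every agent has revised.

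Welfare equals $1$ throughout the reset. Any given agent revises within two steps with probability at least $1/(n-1)$, so the mean length $R$ of the reset is bounded in terms of $n$ alone. A stationary mean is the mean reward per cycle divided by the mean cycle length. Together with Lemma 2, this gives (5). ∎

Lemma 3 shows that the infimum in Theorem 2 is at most $\liminf_TV_T(\phi)$.

For the converse, fix $G$ and $\sigma$. Welfare is positive on the support of $\sigma$, because every vector in $Y(0)$ has a positive entry while positive welfare is never followed by zero welfare. Draw $(j,a)$ as in Lemma 2 and put $x_0=W(a)$. Starting from $X_1=1$, use
$$y=(\max\{\gamma X_t,x_0\},1,\dots,1)$$
until $X_t=x_0$. This vector lies in $Y(X_t)$ by (3) and $\lambda\le n-2$, and the time needed to reach $x_0$ has finite mean. From then on, simulate the non-repeating chain from $(j,a)$, with $K_t$ selecting the revising agent. Lemma 2 shows that the required vectors are admissible.

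The expected average of $\phi$ over the first $T$ steps is $\mathbb E_\sigma[\phi(W)]+O(1/T)$. Conditioning on all randomness other than the $K_t$ leaves a scalar process. Hence $\limsup_TV_T(\phi)\le\mathbb E_\sigma[\phi(W)]$, which completes the proof. ∎

We now use the two lemmas to find the lower tail. Put
$$\nu=\gamma\mu+1-\gamma,\qquad L=\frac{\gamma\lambda}{\nu},\qquad\theta=\frac{\ln\frac{n-1}{n-2}}{\ln(1/\gamma)}\quad(n\ge3).$$
The level $L$ does not depend on $n$, and it tends to the smoothness guarantee $\lambda/\mu$ as $\gamma\to1$.

**Theorem 3.** *Let $\lambda\le1\le\mu$, and consider $(\lambda,\mu)$-smooth games with $n$ agents.*

*(a) If $n=2$ and the game is $\gamma$-aligned, then $W\ge\gamma L$ on the support of every sink equilibrium.*

*(b) If $n\ge3$, then for every $0<\tau\le L$,*
$$\frac1{\mu+1}\Big(\frac\tau L\Big)^{\theta}\ \le\ \sup_{G,\sigma}\ \Pr_\sigma[W\le\tau]\ \le\ 4e\Big(\frac\tau L\Big)^{\theta}.$$
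*The supremum may be taken over the $\gamma$-aligned games, or over either class of $\beta$-misaligned games with its corresponding $\gamma$.*

*(c) If the game is $(\gamma,\kappa)$-aligned for an integer $\kappa\ge1$, then for every $n$, every sink equilibrium $\sigma$ and every integer $m\ge0$,*
$$\Pr_\sigma\big[W\le\gamma^m\min\{\gamma\lambda,\lambda/\mu\}\big]\le e\Big(\frac{\kappa}{\kappa+1}\Big)^m.$$

*Proof.* The three guarantees rest on one lemma.

**Lemma 4.** *Let $k\ge0$ be an integer, let $\ell>0$, and let $X$ be a random variable in $[0,1]$. Suppose that*
$$(k+1)\,\mathbb E[f(X)]\ge k\,\mathbb E[f(\gamma X)]+f(\ell)\tag{6}$$
*for every concave nondecreasing $f:\mathbb R\to\mathbb R$. If $k=0$, then $X\ge\ell$ almost surely. If $k\ge1$, then $\Pr[X\le\ell\gamma^m]\le e\,(k/(k+1))^m$ for all integers $m\ge0$.*

*Proof.* Let $q=k/(k+1)$ and $\psi(u)=\mathbb E[(u-X)^+]$. For $u\le\ell$, taking $f(x)=-(u-x)^+$ in (6) gives $\psi(u)\le q\gamma\,\psi(u/\gamma)$. If $k=0$, this says that $\psi(\ell)=0$, as required.

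Let $k\ge1$. Since $\psi(\ell/\gamma)\le\psi(\ell)+\ell/\gamma-\ell$, we obtain
$$\psi(\ell)\le\frac{q(1-\gamma)\ell}{1-q\gamma},\qquad\psi(\ell\gamma^p)\le(q\gamma)^p\psi(\ell)\quad(p=0,1,\dots).$$
For $m>k$, take $p=m-k-1$. Markov's inequality gives
$$\Pr[X\le\ell\gamma^m]\le\frac{\psi(\ell\gamma^p)}{\ell\gamma^p(1-\gamma^{k+1})}\le\frac{q^{m-k}}{(1-q\gamma)(1+\gamma+\dots+\gamma^k)}.$$
The last denominator equals $1+(1-q)(\gamma+\dots+\gamma^k)-q\gamma^{k+1}$. This is at least $1$ because $(1-q)k=q$. Finally $q^{-k}\le e$, which proves the claim for $m>k$ and makes it trivial for $m\le k$. ∎

We will also use the fact that, for concave $f$ and $d_k\ge0$,
$$\sum_k\big(f(x+d_k)-f(x)\big)\ge f\Big(x+\sum_kd_k\Big)-f(x).\tag{7}$$

*Proof of (a) and the upper bound in (b).* For $y\in Y(x)$, write $y_k=\gamma x+d_k$ with $d_k\ge0$. Since $z(u)\le u/\gamma$, the definition of $Y(x)$ gives $\sum_kd_k\ge\nu(L-x)^+$. As $\nu\ge\gamma$, it follows that $\gamma x+\sum_kd_k\ge\gamma L$. By (7), every concave nondecreasing $f$ satisfies
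$$\sum_kf(y_k)\ge(n-2)f(\gamma x)+f(\gamma L).$$
Taking expectations in the stationary chain of Lemma 2 gives (6) for $X=W$, with $k=n-2$ and $\ell=\gamma L$. Lemma 4 now proves (a).

For $n\ge3$, let $q=(n-2)/(n-1)\ge1/2$ and write $\tau=L\gamma^\zeta$, so that $(\tau/L)^\theta=q^\zeta$. If $\zeta\ge1$, Lemma 4 with $m=\lfloor\zeta\rfloor-1$ bounds the probability by $eq^{\zeta-2}\le4eq^\zeta$. If $\zeta<1$, then $4eq^\zeta\ge1$ and there is nothing to prove.

*Proof of the lower bound in (b).* Define a scalar process by the following choice of $y$ at level $x$:

- If $x>L$, all entries are $\max\{\gamma x,L\}$.
- If $x=L$, all entries are $\gamma L$.
- If $x<L$, then $n-2$ entries are $\gamma x$ and the last is $\max\{L,\ \gamma x+\nu(L-x)\}$.

We check that $y\in Y(x)$. For $x\ge L$, each $z(y_k)$ is at least $x$, so it suffices that $z(x)+(\mu-1)x\ge\lambda$. If $z(x)=1$, this follows from $\lambda\le1\le\mu$. If $z(x)=x/\gamma$, it is equivalent to $x\ge L$. For $x<L$, both $x$ and $\gamma x+\nu(L-x)=\gamma\lambda-(\nu-\gamma)x$ are at most $\gamma$. Using the latter as the last entry gives equality in the definition of $Y(x)$, and raising that entry to $L$ preserves the inequality.

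The process regenerates at $\gamma L$. In one cycle it visits $L\gamma,\dots,L\gamma^D$, where $\Pr[D\ge p]=q^{p-1}$ and $\mathbb E[D]=n-1$. It then jumps to a level between $L$ and
$$L\big(1+(\mu-1)(1-\gamma^D)\big)\le L\gamma^{-(\mu-1)D}.$$
Here we used $\nu\le\mu$ and $1-\gamma^D\le D\ln(1/\gamma)$. The process therefore spends at most $(\mu-1)D+2$ steps in $[L,1]$ before the next cycle begins. So the mean cycle length is at most $\mu(n-1)+2\le(\mu+1)(n-1)$.

Let $m=\lfloor\zeta\rfloor$, so that $L\gamma^{m+1}<\tau$. The mean number of steps per cycle at or below $L\gamma^{m+1}$ is $\sum_{p>m}q^{p-1}=(n-1)q^m$. The long-run fraction of such steps is thus at least $q^m/(\mu+1)\ge q^\zeta/(\mu+1)$. Lemma 3 with $T\to\infty$ proves the bound for $\gamma$-aligned games.

For the misaligned classes, run the construction with a slightly larger $\gamma'$ and the corresponding $L'$. The strict inequality $L'(\gamma')^{m+1}<\tau$ persists and $q$ is unchanged, so Lemma 1 gives the same bound.

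*Proof of (c).* Let $f$ be concave and nondecreasing, let $x=W(a)$, and let $b\in\mathrm{Br}_i(a)$. By (4) and concavity,
$$f(W(b,a_{-i}))-f(x)\ge\big[f(x-(1-\gamma)s_i)-f(x)\big]+\big[f(x+\gamma g_i)-f(x)\big].$$
Since $0\le s_i\le x$, the first bracket is at least $(s_i/x)(f(\gamma x)-f(x))$, and it is zero if $x=0$. The first brackets therefore sum to at least $\kappa(f(\gamma x)-f(x))$.

Let $\ell=\min\{\gamma\lambda,\lambda/\mu\}$. By (2), $x+\gamma\sum_ig_i\ge x+\gamma(\lambda-\mu x)^+\ge\ell$. By (7), the second brackets sum to at least $f(\ell)-f(x)$. Averaging over $b$, summing over $i$ and using stationarity gives (6) with $k=\kappa$. Lemma 4 completes the proof. ∎

For small $\beta$ and large $n$, the exponent $\theta$ is close to $1/(2\beta n)$ under either notion of misalignment. A sink consisting of one joint action has welfare at least $\rho(\gamma,n)$ by Theorem 1. All of the tail below that level is therefore caused by non-convergence.

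## V. Conclusion

For $\lambda\le n-1$, the price of sinking under bounded misalignment is now known exactly, and its dependence on $n$ is unavoidable. The quantity that governs the loss is the total stake, which is constant for coverage and channel selection. Non-convergence leaves the worst-case mean unchanged. For $n\ge3$ and $\lambda\le1\le\mu$, however, it produces a power-law lower tail in the worst case.

Two questions remain open. We have not shown that the rate in Theorem 3(c) is optimal. The games of Lemma 3 are also large and need not be submodular, so submodular objectives may have lighter tails.

## Appendix

*Proof of Proposition 1.* The first claim is trivial if $\eta\ge1$, so assume $\eta<1$. Let $h_i(a_{-i})$ be the value covered by the agents other than $i$. Then $s_i(a)$ is the value covered by $i$ alone, and $\sum_is_i(a)\le W(a)$. A best response maximizes an estimate of $s_i$ that lies between $(1-\eta)s_i$ and $(1+\eta)s_i$. So the game is $(\gamma,1)$-aligned with $\gamma=(1-\eta)/(1+\eta)$.

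Every region covered by $a^{\rm opt}$ but not by $a$ contributes to some $s_i(a_i^{\rm opt},a_{-i})$. These terms therefore sum to at least $1-W(a)$. Subtracting $\sum_is_i(a)$ gives (1) with $(\lambda,\mu)=(1,2)$, as in [3], [6]. Theorem 1(a) yields $\mathrm{PoSE}(G)\ge\gamma/(1+\gamma)=(1-\eta)/2$.

For Gaussian errors, take expectations and use the standard maximal inequality $\mathbb E\max_{i,r}|\xi_{ir}-c|\le d\sqrt{2\ln(2n|\mathcal R|)}$. ∎

*Proof of Proposition 2.* Let $s_i(a)=\sum_{j:a_j\ne a_i}(w_{ij}+w_{ji})$. Then $W-s_i$ is nonnegative and independent of $a_i$, and $\sum_is_i=2W$. A best response maximizes an estimate of $s_i$ that lies between $\alpha s_i$ and $s_i/\alpha$. So the game is $(\alpha^2,2)$-aligned.

A uniformly random channel gives agent $i$ an expected stake of $(1-1/k)\sum_{j\ne i}(w_{ij}+w_{ji})$. The total weight $\sum_i\sum_{j\ne i}w_{ij}$ is at least $W(a^{\rm opt})=1$, so
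$$\sum_ig_i(a)\ge2(1-1/k)-2W(a).$$
This is (2) with $\lambda=2(1-1/k)$ and $\mu=2$. Theorem 1(a) gives $\mathrm{PoSE}(G)\ge\alpha^2(1-1/k)$. ∎
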